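\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Chalker's relation in the critical random matrix ensemble:\\
a short proof to second order of the virial expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the first two virial corrections to the return probability in the
unitary critical power-law banded ensemble. Kravtsov, Ossipov and Yevtushenko
showed, by an analogue of dimensional regularization, that these corrections obey
critical scaling and Chalker's relation $d_2=1-\mu$. Starting from the same
virial series, we prove their result directly on the lattice. After one
subtraction, both exponents are limits of Riemann sums of a single absolutely
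convergent integral. The proof covers off-diagonal variances $b^2/2\ell_n^2$ at
distance $n$, for any positive sequence $\ell_n=n+O(1)$. We also find the $b^2$
coefficient in closed form. As in the original work, higher terms of the
expansion are not estimated.
\end{abstract}

\section{Introduction}

Two exponents describe the simplest statistics of eigenfunctions at an Anderson
transition. The fractal dimension $d_2$ governs the inverse participation ratio
\cite{Wegner}, which for a chain of $N$ sites behaves as
\begin{equation}
\sum_{n}\langle|\psi(n)|^4\rangle\propto N^{-d_2}.
\end{equation}
The dynamical exponent $\mu$ governs the overlap $C(\omega)\propto\omega^{-\mu}$
of the intensities of two eigenfunctions whose energies differ by $\omega$.
Chalker and Daniell \cite{ChD88,Chalk} proposed that one exponent determines the
other. In one dimension their relation is
\begin{equation}\label{chalker}
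d_2=1-\mu .
\end{equation}

It can be tested analytically in the critical power-law random banded matrix
ensemble \cite{MFD96}. This consists of Hermitian $N\times N$ matrices with
otherwise independent centred Gaussian entries. We take complex entries (the
unitary class) with
\begin{equation}\label{model}
\langle H_{nn}^2\rangle=\frac12,\qquad
v_{mn}\equiv\langle|H_{mn}|^2\rangle=\frac{b^2}{2\ell_{|m-n|}^2}\quad(m\ne n),
\qquad 0<\ell_n=n+O(1).
\end{equation}
The usual choices $\ell_n=n$, $n+b$ and $\sqrt{n^2+b^2}$ are all allowed.

For $b\ll1$ the leading term of $d_2$ was found by Mirlin and Evers \cite{ME00}.
Kravtsov, Ossipov and Yevtushenko \cite{KOY}, after an announcement with Cuevas
\cite{KOYC}, established power-law scaling and Eq.~\eqref{chalker} through order
$b^2$ of the virial expansion. The expansion has since been applied to critical
diffusion \cite{KYSC} and to the $\sigma$-model \cite{Oss}, but we know of no
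other derivation of this second order result. In Ref.~\cite{KOY} the lattice is
replaced by a continuum and the power in the variance is shifted by a small
$\epsilon$. Each exponent is then expanded in $\epsilon$. The poles cancel, and
the exponents agree because two further constants, computed separately, turn out
to be equal.

Our purpose is to give a simpler proof. It uses no regulator, and it shows that
the exponents are equal before their value is computed. We subtract the product
of two-site terms from the three-site term \emph{before} summing over sites. One
elementary estimate shows that the time derivative of the difference is described
by an integrable function of two distances. Its integral in Cartesian coordinates
gives $\mu$, and the same integral in the coordinates ``size and shape'' gives
$d_2$.

Several ingredients are borrowed. Our input, like that of Ref.~\cite{KOY}, is the
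pair of virial series derived for arbitrary variances by Yevtushenko and Ossipov
\cite{YO}. Their summation, in particular by a contour integral for $1/\Gamma$,
follows Ref.~\cite{KOY} and is carried out in full below. It was noticed in
Ref.~\cite{KOYC} that Eq.~\eqref{chalker} reflects a symmetry between time and
distance in the integrands; in second order the poles in $\epsilon$ prevented a
direct use of it. Removing a subdivergence under the integral sign is a standard
idea of renormalization theory \cite{Zim}.

Section~\ref{s-state} states the input and the theorem, and Section~\ref{s-first}
treats the first order. The three-site term is summed in Section~\ref{s-P3} and
estimated in Section~\ref{s-bound}. Sections~\ref{s-mu} and~\ref{s-d2} obtain
$\mu$ and $d_2$ in second order. The appendices, which the proof does not use,
give a closed form of the $b^2$ coefficient and the first order result in the
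orthogonal class.

\section{Virial expansion and scaling exponents}\label{s-state}

Both exponents are read off from the return probability $P_N(t)$, the Fourier
transform of $C(\omega)$. Critical scaling means that $P_N(t)\propto t^{\mu-1}$
if $N\to\infty$ is taken first, and $P_N(t)\propto N^{-d_2}$ if $t\to\infty$ is
taken first. The virial expansion \cite{Levitov,YK03,YO} orders the contributions
by the number of sites involved: $P_N=1+P^{(2)}+P^{(3)}+\cdots$. At the band
centre, Eqs.~(55) and (72) of Ref.~\cite{YO} give, in the normalization of
Ref.~\cite{KOY},
\begin{align}
P^{(2)}&=\frac{2\sqrt\pi}{Nt}\sum_{n\ne m}\sum_{k\ge1}
 \frac{(-v_{nm}t^2)^k}{(k-1)!}\,\frac{k}{2k-1},\label{P2}\\
P^{(3)}&=\frac{\pi}{16Nt^2}\sum_{n,m,m'}\sum_{k}
 (-4v_{nm}t^2)^{k_1}(-4v_{nm'}t^2)^{k_2}(-4v_{mm'}t^2)^{k_3}
 \prod_{i=1}^3\frac{\Gamma(k_i-\frac12)}{\sqrt\pi\,k_i!}\nonumber\\
&\qquad\qquad\times(2e_3-e_2)(k_1+k_2)(k_1+k_2-1)\,
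 \frac{\Gamma(K-1)}{\Gamma(2K-1)}.\label{P3}
\end{align}
The outer sums run over ordered pairs and triples of distinct sites. In
Eq.~\eqref{P3},
\[
K=k_1+k_2+k_3,\qquad e_2=k_1k_2+k_1k_3+k_2k_3,\qquad e_3=k_1k_2k_3,
\]
and the inner sum runs over integers $k_i\ge0$ with $K\ge2$. We take
Eqs.~\eqref{P2} and \eqref{P3} as the definitions of $P^{(2)}$ and $P^{(3)}$.

Put $\tau=bt/\sqrt2$. The corresponding expansion of the logarithm is
$\ln P_N=bL_1+b^2L_2+\cdots$, where
\begin{equation}
bL_1(N,\tau)=P^{(2)},\qquad b^2L_2(N,\tau)=P^{(3)}-\tfrac12\bigl(P^{(2)}\bigr)^2 .
\end{equation}
Since $N$ is an integer, the role of $\partial/\partial\ln N$ is played by
$\nabla X_N=N(X_{N+1}-X_N)$.

\begin{theorem}
Fix a positive sequence $\ell_n=n+O(1)$. For $j=1,2$ the limits
$L_j(\infty,\tau)$ and $L_j(N,\infty)$ exist, and
\begin{equation}\label{main}
\lim_{\tau\to\infty}\frac{\partial L_j(\infty,\tau)}{\partial\ln\tau}
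=\lim_{N\to\infty}\nabla L_j(N,\infty)=-c_j .
\end{equation}
The constants do not depend on the sequence. They are
\begin{equation}
c_1=\frac{\pi}{\sqrt2},\qquad
c_2=\pi^2\Bigl(\frac{\ln2}{2}-\frac{3R}{\pi}\Bigr),
\end{equation}
where $R\approx0.276$ is the integral \eqref{R}.
\end{theorem}

In particular $L_j(\infty,\tau)/\ln\tau$ and $L_j(N,\infty)/\ln N$ both tend to
$-c_j$, so the squared logarithms cancel in $L_2$. Eq.~\eqref{main} is the
meaning, here and in Ref.~\cite{KOY}, of the formula
$d_2=1-\mu=c_1b+c_2b^2+\cdots$.

Below, $X\lesssim Y$ means $X\le\mathrm{const}\cdot Y$, with a constant that may
depend on the sequence $\ell$. Note that $n\lesssim\ell_n\lesssim n$. We write
$x_+=\max(x,0)$.

\section{Scaling exponents in the first order}\label{s-first}

There are $2(N-n)_+$ ordered pairs of sites at distance $n$. Hence
Eq.~\eqref{P2} reads
\begin{equation}\label{u}
L_1=2\sum_{n\ge1}\Bigl(1-\frac nN\Bigr)_{+}u(\ell_n;\tau),\qquad
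u(r;\tau)=-\frac{\sqrt{2\pi}}{r}\int_0^{\tau/r}(1-\beta^2)e^{-\beta^2}d\beta ,
\end{equation}
as one sees by expanding the integrand. We have
$\tau\partial_\tau u(r;\tau)=\tau^{-1}f(r/\tau)$, where
\begin{equation}\label{f}
f(r)=-\sqrt{2\pi}\,r^{-2}(1-r^{-2})e^{-1/r^2},\qquad
\int_0^\infty f(r)\,dr=-\kappa,\qquad \kappa=\frac{\pi}{2\sqrt2}.
\end{equation}
These formulas give $u(r;\infty)=-\kappa/r$ and
\begin{equation}\label{ubounds}
|f(r)|\lesssim\frac1{(1+r)^2},\qquad |u(r;1)|\lesssim\frac1{r(1+r)},\qquad
u(r;1)=-\frac\kappa r+O(1).
\end{equation}

Take $N\to\infty$ first. Both $u(\ell_n;\tau)$ and
$\tau\partial_\tau u(\ell_n;\tau)$ are $O(\tau/n^2)$, so the limit and the
derivative can be taken term by term:
\begin{equation}\label{riemann1}
\frac{\partial L_1(\infty,\tau)}{\partial\ln\tau}
=\frac2\tau\sum_{n\ge1}f(\ell_n/\tau)
=2\int_0^\infty f\bigl(\ell_{\lceil\tau x\rceil}/\tau\bigr)\,dx
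\longrightarrow-2\kappa .
\end{equation}
The last step is dominated convergence: $\ell_{\lceil\tau x\rceil}/\tau$ tends to
$x$ and is at least $\mathrm{const}\cdot x$.

For the other order of limits we use the identity, valid for any sequence
$\gamma_n$,
\begin{equation}\label{cesaro}
\nabla\sum_{n\ge1}\Bigl(1-\frac nN\Bigr)_{+}\gamma_n
=\frac1{N+1}\sum_{n\le N}n\gamma_n .
\end{equation}
Since $n/\ell_n=1+O(1/n)$, it gives
\begin{equation}\label{S}
L_1(N,\infty)=-2\kappa S_N,\qquad
S_N=\sum_{n\ge1}\frac{(1-n/N)_+}{\ell_n},\qquad
\nabla S_N=1+O\Bigl(\frac{\ln N}N\Bigr).
\end{equation}
This proves the theorem for $j=1$, with $c_1=2\kappa=\pi/\sqrt2$.

\section{Contour integral for $P^{(3)}$}\label{s-P3}

Three sites with consecutive gaps $i,j\ge1$ can be placed in $(N-i-j)_+$ ways.
Adding their six orderings in Eq.~\eqref{P3} replaces $(k_1+k_2)(k_1+k_2-1)$ by
$4(K^2-K-e_2)$. We also have
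\[
\frac{(-1)^k\,\Gamma(k-\frac12)}{\sqrt\pi\,k!}=-2\binom{1/2}{k},\qquad
\frac{4^K\,\Gamma(K-1)}{\Gamma(2K-1)}=\frac{4\sqrt\pi}{(K-1)\Gamma(K-\frac12)},
\]
the second by the duplication formula. With $Q(k)=(e_2-2e_3)(K^2-K-e_2)$ it
follows that
\begin{gather}
P^{(3)}=b^2\sum_{i,j\ge1}\Bigl(1-\frac{i+j}N\Bigr)_{+}w(\rr_{ij};\tau),\qquad
\rr_{ij}=(\ell_i,\ell_j,\ell_{i+j}),\label{P3w}\\
w(\rr;\tau)=4\pi^{3/2}\sum_k\frac{Q(k)\,\tau^{2K-2}}{(K-1)\Gamma(K-\frac12)}
\prod_{i=1}^3\binom{1/2}{k_i}r_i^{-2k_i}.\nonumber
\end{gather}
Differentiation in $\tau$ removes the factor $K-1$. Without the Gamma function,
the remaining series is the Taylor series of the algebraic function
\begin{equation}\label{G}
G(a_1,a_2,a_3)=Q(\theta_1,\theta_2,\theta_3)\,Z,\qquad
Z=\prod_{i=1}^3\sqrt{1+a_i},\qquad \theta_i=a_i\frac{\partial}{\partial a_i}.
\end{equation}
Hankel's formula $1/\Gamma(\nu)=\int_{\cC}e^ss^{-\nu}ds/2\pi\mathrm{i}$ therefore
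gives $\tau\partial_\tau w(\rr;\tau)=\tau^{-2}F(\rr/\tau)$, where
\begin{equation}\label{F}
F(\rr)=8\pi^{3/2}\int_{\cC}\frac{ds}{2\pi\mathrm{i}}\,e^s\sqrt s\;
G(a_1,a_2,a_3),\qquad a_i=\frac1{sr_i^2}.
\end{equation}
All roots are principal. The contour $\cC$ consists of the rays
$\arg s=\pm3\pi/4$, $|s|\ge1$, joined by the unit arc through $s=1$. To
interchange sum and integral, one starts with an arc so large that all
$|a_i|\le\frac12$. The arc can then be shrunk, because the integrand is analytic
off the negative real axis. The function $F$ is continuous for $r_i>0$.

Only two properties of $G$ will be needed. Put $p_i=a_i/(1+a_i)$. For any
polynomial $h(p_1,p_2,p_3)$,
\begin{equation}\label{theta}
\theta_i(Zh)=Z\Bigl[\frac{p_i}2+p_i(1-p_i)\frac{\partial}{\partial p_i}\Bigr]h .
\end{equation}
Hence $G=Z\,q(p_1,p_2,p_3)$ with a symmetric polynomial $q$. The properties are:
\begin{itemize}
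\item[(i)] every monomial of $q$ contains at least two different variables;
\item[(ii)] $q(1,p,p)=\frac18\,p(1-p)^2$.
\end{itemize}
Property (i) holds because $Q(k_1,0,0)=0$, so that $G(a_1,0,0)=0$. To prove (ii),
note that at $p_1=1$ the bracket in Eq.~\eqref{theta} with $i=1$ is
multiplication by $\frac12$, and that
\[
Q(\tfrac12,k_2,k_3)=\tfrac n2\bigl(n^2-\tfrac n2-\tfrac14\bigr)-\tfrac n2\,k_2k_3,
\qquad n=k_2+k_3 .
\]
On the diagonal $a_2=a_3=a$ the operator $\theta_2+\theta_3$ becomes $a\,d/da$.
The function $\sqrt{1+a_2}\sqrt{1+a_3}$ becomes $1+a$, and its image under
$\theta_2\theta_3$ becomes $a^2/[4(1+a)]$. Thus, with $p=a/(1+a)$,
\begin{equation}\label{g}
(1+a)\,q(1,p,p)=\frac a8-\frac a8\,\frac{d}{da}\frac{a^2}{1+a}
=\frac{a}{8(1+a)^2}\equiv g(a),
\end{equation}
which is (ii).

\section{An integrable bound for the connected part}\label{s-bound}

For $\rr=(x,y,z)$ define the connected three-site term
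\[
D(\rr;\tau)=w(\rr;\tau)-2u(x;\tau)u(y;\tau).
\]
It vanishes at $\tau=0$, and $u(r;\tau)=\tau^{-1}u(r/\tau;1)$. Therefore
\begin{equation}\label{D}
\tau\partial_\tau D(\rr;\tau)=\tau^{-2}\Phi(\rr/\tau),\qquad
D(\rr;\tau)=\int_{1/\tau}^\infty\Phi(\lambda\rr)\,\lambda\,d\lambda ,
\end{equation}
with the continuous function
\begin{equation}\label{Phi}
\Phi(x,y,z)=F(x,y,z)-2u(x;1)f(y)-2f(x)u(y;1).
\end{equation}

\begin{lemma}
Fix $\Lambda\ge1$, and let $x,y,z>0$ satisfy $\max(x,y)\le\Lambda z$ and
$|z-\max(x,y)|\le\Lambda\min(x,y)$. Then, with a constant depending only on
$\Lambda$,
\begin{equation}\label{bound}
|\Phi(x,y,z)|\lesssim\chi(x)\chi(y),\qquad \chi(r)=\min(r^{-1/2},r^{-2}).
\end{equation}
\end{lemma}

The function $\chi$ is decreasing and integrable on $(0,\infty)$. The hypothesis
is scale invariant and holds for $(x,y,x+y)$. Since $\ell_n=n+O(1)$, it also
holds for all the triples $\rr_{ij}$ with a single $\Lambda$.

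\begin{proof}
By symmetry assume $x\le y$. Then $y\lesssim z\lesssim y$ and $|z-y|\lesssim x$.
On $\cC$ we have $|s|\ge1$ and $1+|s|r^2\lesssim|1+sr^2|$. Since
$p_i=1/(1+sr_i^2)$,
\begin{equation}\label{pbounds}
|p_i|\lesssim\frac1{(1+r_i)^2},\qquad |1-p_i|\lesssim|s|r_i^2,\qquad
|\sqrt{1+a_i}|\le\frac{1+r_i}{r_i}.
\end{equation}
Powers of $|s|$ are harmless in Eq.~\eqref{F}, because $e^s$ decays exponentially
along $\cC$.

Suppose $x\ge1$. Then $Z$ is bounded, and (i) gives $|q|\lesssim x^{-2}y^{-2}$.
So $F=O(x^{-2}y^{-2})$. By Eq.~\eqref{ubounds} the other two terms of $\Phi$ obey
the same bound.

Suppose now $x\le1$, and put $\eta=1/[y(1+y)]$. Since $\eta\le\chi(x)\chi(y)$, it
is enough to show $\Phi=O(\eta)$. We simplify $G=Zq$ in two steps. First, by (i)
and the identity $p_3-p_2=s(y^2-z^2)p_2p_3$,
\[
|q(p_1,p_2,p_3)-q(1,p_2,p_2)|\lesssim|1-p_1|\,(|p_2|+|p_3|)+|p_3-p_2|
\lesssim\frac{|s|\,xy}{(1+y)^3},
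\]
where we used $x\le2y/(1+y)$. As $|Z|\lesssim(1+y)^2/(xy^2)$, Eq.~\eqref{g} yields
\[
G=Z\,q(1,p_2,p_2)+O(|s|\eta)
=\frac{g(a_2)}{x\sqrt s}\cdot\sqrt{1+sx^2}\cdot\frac{\sqrt{1+a_3}}{\sqrt{1+a_2}}
+O(|s|\eta).
\]
Second, $|\sqrt{1+sx^2}-1|\le|s|x^2$. The last ratio is $1+O(x/y)$, because the
derivative of $\ln\sqrt{1+1/(sr^2)}$ with respect to $r$ is
$-1/[r(1+sr^2)]=O(1/r)$. Moreover $|g(a_2)|=\frac18|p_2(1-p_2)|\lesssim(1+y)^{-2}$.
Replacing both factors by $1$ thus changes $G$ by at most a constant times
$(|s|x+1/y)(1+y)^{-2}\le|s|\eta$. Hence
\[
G=\frac{g(a_2)}{x\sqrt s}+O(|s|\eta).
\]
In Eq.~\eqref{F} the main term has just one singularity, a double pole at
$s=-Y$, where $Y=y^{-2}$. Its residue gives
\[
F=\frac{\pi^{3/2}}x\int_{\cC}\frac{ds}{2\pi\mathrm{i}}\frac{Yse^s}{(s+Y)^2}+O(\eta)
=\frac{\pi^{3/2}}x\,Y(1-Y)e^{-Y}+O(\eta)=-\frac{2\kappa}x f(y)+O(\eta).
\]
By Eq.~\eqref{ubounds}, the sum $2u(x;1)f(y)+2f(x)u(y;1)$ is also
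$-2\kappa f(y)/x+O(\eta)$. The singular terms cancel, and $\Phi=O(\eta)$.
\end{proof}

The lemma shows that the integral
\begin{equation}\label{J}
J=\int_0^\infty\!\!\int_0^\infty\Phi(x,y,x+y)\,dx\,dy
=\int_0^1d\xi\int_0^\infty\Phi\bigl(\lambda\xi,\lambda(1-\xi),\lambda\bigr)\,
\lambda\,d\lambda
\end{equation}
converges absolutely. Its two forms are related by $x=\lambda\xi$,
$y=\lambda(1-\xi)$. The first will give $\mu$ and the second $d_2$.

\section{Dynamical exponent $\mu$ in the second order}\label{s-mu}

By Eqs.~\eqref{D} and \eqref{bound}, both $D(\rr_{ij};\tau)$ and
$\tau\partial_\tau D(\rr_{ij};\tau)$ are $O(\tau^2i^{-2}j^{-2})$. Recall also that
$u(\ell_n;\tau)=O(\tau/n^2)$. We may therefore let $N\to\infty$ term by term in
Eqs.~\eqref{u} and \eqref{P3w}, which gives
$L_2(\infty,\tau)=\sum_{i,j}D(\rr_{ij};\tau)$, and then differentiate term by
term:
\begin{equation}\label{mu2}
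\frac{\partial L_2(\infty,\tau)}{\partial\ln\tau}
=\frac1{\tau^2}\sum_{i,j\ge1}\Phi(\rr_{ij}/\tau)\longrightarrow J .
\end{equation}
The limit is taken as in Eq.~\eqref{riemann1}. With $i=\lceil\tau x\rceil$ and
$j=\lceil\tau y\rceil$, the sum becomes the integral of a step function. This
function tends to $\Phi(x,y,x+y)$ and is dominated by
$\mathrm{const}\cdot\chi(x)\chi(y)$.

\section{Fractal dimension $d_2$ in the second order}\label{s-d2}

By the lemma, the integral in Eq.~\eqref{D} has a limit as $\tau\to\infty$. Since
$u(r;\infty)=-\kappa/r$, we obtain
\begin{equation}\label{static}
L_2(N,\infty)=\sum_{n\ge2}\Bigl(1-\frac nN\Bigr)_{+}\gamma_n+2\kappa^2(T_N-S_N^2),
\end{equation}
where
\[
\gamma_n=\sum_{i+j=n}D(\rr_{ij};\infty),\qquad
T_N=\sum_{i,j\ge1}\frac{(1-(i+j)/N)_+}{\ell_i\ell_j}.
\]

The term $T_N-S_N^2$ does not contribute to the exponent. Indeed,
Eq.~\eqref{cesaro} and the symmetry in $i,j$ give
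\[
\nabla T_N=\frac2{N+1}\sum_{j<N}\frac1{\ell_j}\sum_{i\le N-j}\frac i{\ell_i}
=\frac2{N+1}\sum_{j<N}\frac{N-j+O(\ln N)}{\ell_j}
=2S_N+O\Bigl(\frac{\ln^2N}N\Bigr).
\]
By Eq.~\eqref{S}, $\nabla(S_N^2)=(S_N+S_{N+1})\nabla S_N$ is also
$2S_N+O(N^{-1}\ln^2N)$.

For the first term of Eq.~\eqref{static}, rescale $\lambda$ by $n$ in
Eq.~\eqref{D}:
\[
n\gamma_n=\frac1n\sum_{i=1}^{n-1}\int_0^\infty
\Phi(\lambda\rr_{i,n-i}/n)\,\lambda\,d\lambda\longrightarrow J .
\]
This is a Riemann sum for the second form of Eq.~\eqref{J}. Dominated convergence
applies with $i=\lceil(n-1)\xi\rceil$ and the integrable majorant
$\mathrm{const}\cdot\lambda\chi(\lambda\xi)\chi(\lambda(1-\xi))$. The averages in
Eq.~\eqref{cesaro} have the same limit, so
\begin{equation}\label{d22}
\nabla L_2(N,\infty)\longrightarrow J .
\end{equation}
Eqs.~\eqref{mu2} and \eqref{d22} prove critical scaling and Chalker's relation in
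second order, with $c_2=-J$.

It remains to write $J$ explicitly. Fix $\rr$, and let $G_\rr(\sigma)$ be the
value of $G$ at $a_i=1/(\sigma r_i^2)$. In the sector $|\arg\sigma|\le3\pi/4$ this
function is $O(|\sigma|^{-2})$ at infinity, by (i). It is $O(|\sigma|^{-1/2})$ at
zero, because $q(1,1,1)=0$ by (ii). For $s\in\cC$ we may thus rotate the ray of
integration:
\[
\int_0^\infty G_\rr(s\lambda^2)\,\lambda\,d\lambda
=\frac1{2s}\int_0^\infty G_\rr(\sigma)\,d\sigma .
\]
The same bounds allow us to interchange the integrals over $s$ and $\lambda$.
Hankel's formula with $\nu=\frac12$ then gives
\begin{equation}\label{winf}
w(\rr;\infty)=\int_0^\infty F(\lambda\rr)\,\lambda\,d\lambda
=4\pi\int_0^\infty G_\rr(\sigma)\,d\sigma .
\end{equation}
The inner integral in the second form of Eq.~\eqref{J} is
$D(\xi,1-\xi,1;\infty)$, which is symmetric under $\xi\to1-\xi$. Since
$2\kappa^2=\pi^2/4$,
\begin{equation}\label{Jshape}
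J=2\int_0^{1/2}\Bigl[w(\xi,1-\xi,1;\infty)-\frac{\pi^2}{4\xi(1-\xi)}\Bigr]d\xi
=3\pi R-\frac{\pi^2}2\ln2 ,
\end{equation}
where
\begin{equation}\label{R}
R=\int_0^{1/2}\biggl[\frac83\int_0^\infty
G\Bigl(\frac1{\sigma\xi^2},\frac1{\sigma(1-\xi)^2},\frac1\sigma\Bigr)d\sigma
-\frac\pi{6\xi}\biggr]d\xi .
\end{equation}
This completes the proof of the theorem.

With $\sqrt\sigma$ as the inner variable, Eq.~\eqref{R} is the constant $R$ of
Ref.~\cite{KOY}.\footnote{The symmetrized polynomial of Ref.~\cite{KOY} is
$-\frac23Q$, so the function called $G(x,y,0)$ there is
$\frac{16}3xy(x+y)\,G(x^{-2},y^{-2},(x+y)^{-2})$ in our notation. The list of
coefficients in Section~5 of the arXiv version omits $A_{022}=-\frac23$, which the
symmetrization produces and which is included here.} We have thus recovered the
result of that paper,
\begin{equation}
d_2=1-\mu=\frac{\pi b}{\sqrt2}
+\pi^2b^2\Bigl(\frac{\ln2}2-\frac{3R}\pi\Bigr)+\cdots .
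\end{equation}

\section{Conclusion}

The second order result rests on one algebraic fact, property (ii). It makes the
three-site term factorize when two of the sites are close, so that the connected
part is integrable. Chalker's relation is then the change of variables in
Eq.~\eqref{J}.

Ref.~\cite{KOY} left open whether the $b^2$ coefficient depends on the
regularization or on the short-distance form of the variance. For the virial terms
\eqref{P2} and \eqref{P3}, every lattice profile with $\ell_n=n+O(1)$ gives the
same coefficient, and it equals the one found there. We have not estimated the
corrections to these two terms or the higher terms of the virial expansion, and we
make no claim about the exact exponents at fixed $b>0$.

\appendix

\section{Closed form of the second order coefficient}

The constant $c_2$ was evaluated numerically in Refs.~\cite{KOY,KOYC}. Here we
show that
\begin{equation}\label{closed}
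c_2=\pi^2\Bigl[\frac52-\frac{14\sqrt3}9+\ln(2+\sqrt3)-\frac32\ln2\Bigr]
\approx0.082936\,\pi^2 ,
\end{equation}
which corresponds to $R\approx0.27608$.

\emph{Removing a total derivative.} Let $E_1,E_2,E_3$ be the elementary symmetric
polynomials of $p_1,p_2,p_3$. Put $h=E_2-E_3$ and
$\Theta=\theta_1+\theta_2+\theta_3$. Eq.~\eqref{theta} gives
\begin{align*}
(e_2-2e_3)(\theta)\,Z&=\tfrac14Zh,\\
4\,e_2(\theta)(Zh)&=Z\,(4E_2-2E_1E_2+6E_3+E_2h),\\
2(\Theta-1)(ZE_2)&=Z\,(2E_2-E_1E_2+6E_3).
\end{align*}
Consequently
\[
G=\tfrac1{16}Z(6E_3-E_2h)+(\Theta-1)B,\qquad B=\tfrac14\bigl[\Theta(Zh)-ZE_2\bigr].
\]
At $a_i=1/(\sigma r_i^2)$ the last term is $-\partial_\sigma(\sigma B)$. The
polynomial $B/Z$ vanishes at $p=(1,1,1)$, and to second order at $p=0$. So
$\sigma B$ tends to zero at both ends, and this term drops out of
Eq.~\eqref{winf}.

\emph{Changing variables.} Put $\rho=1-\xi+\xi^2$,
$\rr=(\xi,1-\xi,1)/\sqrt\rho$ and $s=1/\sigma$. Then
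\[
\prod_i(s+r_i^2)=A+M,\qquad A=s(1+s)^2,\qquad M=(1-\rho)^2/\rho^3 .
\]
Hence $Z^2=(A+M)/M$, $E_3=s^3/(A+M)$ and $E_2=s^2(3s+2)/(A+M)$. As $w(\rr;\infty)$
is homogeneous of degree $-2$, Eq.~\eqref{winf} becomes
\[
w(\xi,1-\xi,1;\infty)=\frac{\pi V(M)}{2\rho\sqrt M},\qquad
V(M)=\int_0^\infty\frac{s^2(1+s)+3Ms}{(A+M)^{3/2}}\,ds,\qquad V(0)=\frac\pi2 .
\]
As $\xi$ goes from $0$ to $\frac12$, $M$ increases from $0$ to $M_0=4/27$. From
$4-27M=(3-\rho)^2(1-2\xi)^2/\rho^3$ one finds $d\xi/\rho=dM/\sqrt{M(4-27M)}$.
Write $dm=dM/\sqrt{1-M/M_0}$. Cut off Eq.~\eqref{Jshape} at $\xi=\delta$, where
$M\sim\delta^2$, and use $\int_{\delta^2}^{M_0}dm/M=\ln(4M_0/\delta^2)+o(1)$. The
logarithms of $\delta$ cancel, leaving
\[
J=\frac{\pi^2}4\ln(4M_0)+\frac\pi2\int_0^{M_0}\frac{V(M)-V(0)}M\,dm .
\]

\emph{Integrating.} We integrate over $M$ first. This is allowed because each of
the following two integrands has a fixed sign, and both integrals are elementary
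in the variable $\sqrt{1-M/M_0}$:
\begin{align*}
\int_0^{M_0}\frac{dm}{(A+M)^{3/2}}&=\frac{2M_0}{\sqrt A\,(A+M_0)},\\
\int_0^{M_0}\Bigl[\frac1{(A+M)^{3/2}}-\frac1{A^{3/2}}\Bigr]\frac{dm}M
&=\frac1{A^{3/2}}\Bigl[\ln\frac A{A+M_0}-\frac{2M_0}{A+M_0}\Bigr].
\end{align*}
In terms of the probability measure $d\nu=\frac2\pi\sqrt s\,(1+s)^{-2}ds$ on
$(0,\infty)$, the result is
\begin{equation}\label{Jnu}
\frac{4J}{\pi^2}=\ln\frac{16}{27}+\int\ln\frac A{A+M_0}\,d\nu
+\frac8{27}\int\frac{3s+2}{A+M_0}\,d\nu .
\end{equation}
The cubic in the denominators factorizes:
\[
A+M_0=(s+\tfrac13)^2(s+\tfrac43),\qquad
\frac{3s+2}{A+M_0}=\frac1{(s+\frac13)^2}+\frac2{s+\frac13}-\frac2{s+\frac43}.
\]
For $\alpha>0$ one has $\int d\nu/(s+\alpha^2)=(1+\alpha)^{-2}$. Differentiating
and integrating this in $\alpha^2$, with the constant fixed at $\alpha\to\infty$,
gives
\[
\int\frac{d\nu}{(s+\alpha^2)^2}=\frac1{\alpha(1+\alpha)^3},\qquad
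\int\ln(s+\alpha^2)\,d\nu=2\ln(1+\alpha)+\frac2{1+\alpha}.
\]
The last formula extends to $\alpha=0$. Inserting $\alpha=0$, $1$, $1/\sqrt3$ and
$2/\sqrt3$, we find that the last two terms of Eq.~\eqref{Jnu} equal
\[
4-2\sqrt3+\ln108-4\ln(2+\sqrt3)\qquad\text{and}\qquad\tfrac{74}9\sqrt3-14 .
\]
Since $c_2=-J$, Eq.~\eqref{closed} follows.

As a check, Ref.~\cite{KOYC} gives
$c_2=\frac{\pi^2}4\bigl[10-\frac{56}{3\sqrt3}-\ln4+\pi I\bigr]$, where $I$ is a
triple integral with the numerical value $0.7942604725\ldots$\,. Eq.~\eqref{closed}
corresponds to $I=\frac8\pi\ln\frac{1+\sqrt3}2=0.7942604725\ldots$\,.

\section{First order in the orthogonal class}

For real symmetric matrices the two-site term of Ref.~\cite{KYC}, in the
normalization of Ref.~\cite{KOY}, is
\[
P^{(2)}=-\frac{\sqrt{2\pi}}N\sum_{n\ne m}v_{nm}t\,e^{-v_{nm}t^2}I_0(v_{nm}t^2),
\]
where $I_0$ is the modified Bessel function. This is the sum in Eq.~\eqref{u} with
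$u(r;\tau)=-\varphi(\tau/r)/r$ and
$\varphi(\beta)=\sqrt\pi\,\beta e^{-\beta^2}I_0(\beta^2)$. The standard
asymptotics of $I_0$ and $I_0'$ give $\varphi(\infty)=1/\sqrt2$ and
$\varphi'(\beta)=O(\beta^{-3})$. Hence $f(r)=-r^{-2}\varphi'(1/r)$ is again
$O((1+r)^{-2})$, and Section~\ref{s-first} applies with $\kappa=1/\sqrt2$. It gives
$d_2=1-\mu=\sqrt2\,b$ in first order, as in Ref.~\cite{KOY}.

\begin{thebibliography}{99}
\bibitem{Wegner} F. Wegner, Z. Phys. B {\bf 36}, 209 (1980).
\bibitem{ChD88} J.T. Chalker, G.J. Daniell, Phys. Rev. Lett. {\bf 61}, 593 (1988).
\bibitem{Chalk} J.T. Chalker, Physica A {\bf 167}, 253 (1990).
\bibitem{MFD96} A.D. Mirlin, Y.V. Fyodorov, F.-M. Dittes, J. Quezada,
T.H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).
\bibitem{ME00} A.D. Mirlin, F. Evers, Phys. Rev. B {\bf 62}, 7920 (2000).
\bibitem{KOY} V.E. Kravtsov, A. Ossipov, O.M. Yevtushenko, J. Phys. A {\bf 44},
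305003 (2011); arXiv:1104.3872.
\bibitem{KOYC} V.E. Kravtsov, A. Ossipov, O.M. Yevtushenko, E. Cuevas,
Phys. Rev. B {\bf 82}, 161102(R) (2010); arXiv:1008.2694.
\bibitem{KYSC} V.E. Kravtsov, O.M. Yevtushenko, P. Snajberk, E. Cuevas,
arXiv:1205.7049 (2012).
\bibitem{Oss} A. Ossipov, arXiv:1206.0216 (2012).
\bibitem{YO} O. Yevtushenko, A. Ossipov, J. Phys. A {\bf 40}, 4691 (2007);
arXiv:cond-mat/0701444.
\bibitem{Zim} W. Zimmermann, Commun. Math. Phys. {\bf 15}, 208 (1969).
\bibitem{Levitov} L.S. Levitov, Phys. Rev. Lett. {\bf 64}, 547 (1990).
\bibitem{YK03} O. Yevtushenko, V.E. Kravtsov, J. Phys. A {\bf 36}, 8265 (2003).
\bibitem{KYC} S. Kronm\"uller, O.M. Yevtushenko, E. Cuevas, J. Phys. A {\bf 43},
075001 (2010).
\end{thebibliography}

\end{document}
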